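\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gth}{g_{\mathrm{thres}}}
\newcommand{\fth}{f_{\mathrm{thres}}}
\newcommand{\tth}{t_{\mathrm{thres}}}
\newcommand{\rad}{r_{\mathrm{pert}}}

\title{A Conserved Matrix Explains Memorization by\\ Mildly Overparametrized Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gwz} proved that perturbed gradient descent fits any labels on $n$ smoothed inputs in polynomial time, using a three-layer network with $O(\sqrt n)$ neurons per hidden layer. We give a short, self-contained proof of this theorem. A conservation law replaces the analysis of saddle points, and factoring a polynomial in one variable replaces the Carbery--Wright inequality. The proof also improves the dependence on the target loss from $\epsilon^{-5/2}$ to $\log(1/\epsilon)$.
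\end{abstract}

\section{Introduction}

Neural networks trained by gradient methods can fit arbitrary labels \citep{zhang17}. Early explanations needed more neurons than training samples \citep{du19}. \citet{gwz} showed that with polynomial activations, $n$ samples can be memorized using only $O(\sqrt n)$ neurons per hidden layer and $O(n)$ trainable parameters.

Their proof has two halves. The optimization half computes the least eigenvalue of the Hessian, adds a regularizer to confine the weights, bounds the Lipschitz constant of the Hessian, and invokes the saddle-escaping theorem of \citet{jin17}. The probabilistic half bounds a least singular value, using the inequality of \citet{cw}, Hermite expansions and an auxiliary norm on symmetric tensors. In this paper we prove the same theorem without any of these tools.

\subsection{Our Results}

We begin with the two-layer network that forms the top of the architecture.

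\begin{theorem}[Informal]\label{thm:inf1}
On inputs $z_1,\dots,z_n\in\R^k$ whose tensor squares are linearly independent, perturbed gradient descent trains a network of $2k$ quadratic neurons to fit any labels, at a linear rate.
\end{theorem}

Here is the reason. Let $U$ and $V$ hold the weights of the neurons with output signs $+1$ and $-1$. Gradient flow has the form $\dot U=-MU$, $\dot V=MV$ with $M$ symmetric, so $U^TV$ is constant. The first perturbation gives this matrix rank $k$, and as long as it has rank $k$ the gradient can only be small where the loss is small. The trajectory therefore stays away from all further saddle points. Theorem~\ref{thm:two} is the formal version.

Adding a random first layer gives the main theorem of \citet[Theorems 2 and 5]{gwz}.

\begin{theorem}[Informal]\label{thm:inf2}
Let $n$ be at most a small multiple of $d^{2p}$, and perturb $n$ arbitrary inputs in the unit ball of $\R^d$ by Gaussian noise of variance $v$. Then perturbed gradient descent on the middle layer of a three-layer polynomial network of width $O(\sqrt n)$ reaches loss $\epsilon$ in $O_p(1)(n/v)^{O(p)}\log(2/\epsilon)$ iterations.
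\end{theorem}

The formal version is Theorem~\ref{thm:main}. The network, the widths, the data model, the algorithm and the starting point $W=0$ are those of \citet{gwz}. Their Theorem 5 leaves the tuning of the algorithm unspecified. We tune it differently from their proof, and we run it on the loss itself, with no regularizer. We do not reprove their description of the optimization landscape, or their two-layer theorem with its particular tuning, since we need neither.

\subsection{Related Works}

\paragraph{Memorization}
\citet{yun19} construct memorizing ReLU networks of comparable size. \citet{daniely19} and \citet{bubeck20} study two-layer networks of nearly optimal size. These works concern other architectures, and we know of no second proof of the theorem considered here.

\paragraph{Conservation Laws}
The idea behind our optimization argument comes from linear networks. There gradient flow conserves the imbalance between adjacent layers \citep{arora18,du18}, and the symmetric part of $U^TV$ is, up to a constant, the imbalance of the factors $U+V$ and $U-V$. \citet{min21} derived exponential convergence of the flow from the imbalance. The closest works are \citet{xu23,xu25} and \citet{zp26}, who treat gradient descent on two-layer linear networks by bounding the drift of the conserved quantity. We follow this plan. The step size of \citet{zp26} is exponentially small in the inverse of the conserved gap, whereas we need a polynomial one. We get it from the standard bound on path length under a Polyak--{\L}ojasiewicz inequality \citep{polyak63,os19}.

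\paragraph{Smoothed Analysis}
Our singular value bound keeps the outline of \citet{gwz}: first use the randomness of the weights, then that of the data. The dimension count in Lemma~\ref{lem:products} is also theirs, and they credit the technique to \citet{ma16}. We carry it out with coefficients of polynomials in place of projections of tensors. Leaving one column out is standard \citep{rv09}; see \citet{bcpv19,bhaskara24} for general results on matrices with polynomial entries. Lemma~\ref{lem:small} is a weak form of known estimates \citep{cw,gm22}, and its proof is the classical one of locating small values of a polynomial near its roots.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value. A \emph{form} is a homogeneous polynomial. The forms of degree $q$ on $\R^d$ make up a space of dimension $D_q=\binom{d+q-1}{q}\le d^q$. The largest absolute value of a coefficient of a form, or of an entry of a matrix, is denoted $\|\cdot\|_\infty$. The symbols $O_p$ and $\Omega_p$ allow constants depending on $p$.

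Suppose that $u_1,\dots,u_n$ are vectors, and that for each $j$ there is a unit vector $c_j$ orthogonal to all $u_i$ with $i\ne j$ and satisfying $|\langle c_j,u_j\rangle|\ge\tau$. Then
\begin{equation}\label{eq:loo}
\sigma_n([u_1,\dots,u_n])\ge\tau/\sqrt n .
\end{equation}
To see this, pair $\sum_i\alpha_iu_i$ with $c_j$, where $|\alpha_j|$ is largest. Whenever we choose a solution of a random linear system, we do so measurably, say by Gaussian elimination.

\subsection{Network Architectures}

\paragraph{Two-layer network}
The inputs are $z_1,\dots,z_n\in\R^k$ and the labels are $y_1,\dots,y_n\in[-1,1]$. There are $2m$ quadratic neurons, where $m\ge k$. Half have output weight $+1$ and half have output weight $-1$. Their input weights form $W=[U,V]$, with $U,V\in\R^{k\times m}$. The residuals and the loss are
\[
e_j=\|U^Tz_j\|^2-\|V^Tz_j\|^2-y_j,\qquad f(W)=\frac1{4n}\sum_{j=1}^ne_j^2 .
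\]
We put $Z=[z_1^{\otimes2},\dots,z_n^{\otimes2}]\in\R^{k^2\times n}$.

\paragraph{Three-layer network}
Let $R\in\R^{k\times d}$ have independent rows $r_1,\dots,r_k\sim\cN(0,I)$. The first layer maps $x\in\R^d$ to
\[
z(x)=\big((r_1^Tx)^p,\dots,(r_k^Tx)^p\big),
\]
which is passed to the two-layer network. The matrix $R$ is not trained.

\subsection{Perturbed gradient descent}

Perturbed gradient descent (PGD) is the following algorithm of \citet{jin17}. It has a step size $\eta$, a radius $\rad$ and thresholds $\gth,\fth,\tth$. At each time $t=0,1,\dots$ it does three things.
\begin{enumerate}
\item If $\|\nabla f(W)\|_F\le\gth$ and there was no perturbation at any of the previous $\tth$ times, it saves $\tilde W=W$. It then perturbs $W$ by a uniform element of the Frobenius ball of radius $\rad$.
\item If the last perturbation was exactly $\tth$ steps ago and $f(W)>f(\tilde W)-\fth$, it returns $\tilde W$.
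\item It replaces $W$ by $W-\eta\nabla f(W)$.
\end{enumerate}
We use only this definition, and no theorem about PGD.

\section{Warm-up: Training the Two-layer Net}\label{sec:two}

In this section we assume that $\|z_j\|\le1$ for all $j$ and that $\sigma_n(Z)\ge\sigma>0$. The proofs are in Appendix~\ref{app:two}.

\subsection{A conserved matrix that controls the gradient}

Differentiating the loss gives
\[
\nabla f(W)=[MU,\,-MV],\qquad\text{where } M=\frac1n\sum_{j=1}^ne_jz_jz_j^T .
\]
A gradient step thus produces $U_+=(I-\eta M)U$ and $V_+=(I+\eta M)V$. In their product the terms of first order cancel:
\[
U_+^TV_+=U^TV-\eta^2(MU)^T(MV).
\]
Let $s(W)=\sigma_k(U^TV)$. Singular values are $1$-Lipschitz in the spectral norm, so
\begin{equation}\label{eq:drift}
s(W_+)\ge s(W)-\tfrac12\eta^2\|\nabla f(W)\|_F^2 .
\end{equation}
The same quantity bounds the gradient from below.

\begin{lemma}[Gradient lower bound]\label{lem:pl}
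For every $W$, we have $\|\nabla f(W)\|_F^2\ge(8\sigma^2/n)\,s(W)f(W)$.
\end{lemma}

\subsection{Convergence of the training algorithm}

A small step lowers $f$ by at least $\frac12\eta\|\nabla f\|_F^2$. By \eqref{eq:drift}, the total decrease of $s$ over the whole run is then at most $\eta$ times the initial loss. Hence Lemma~\ref{lem:pl} stays in force forever.

\begin{lemma}[Linear convergence]\label{lem:gd}
Suppose $\|W_0\|_F\le1$ and $s(W_0)\ge s_0>0$. Put $\lambda=s_0\sigma^2/n$ and $\eta=\lambda/50$. Then the iterates $W_{t+1}=W_t-\eta\nabla f(W_t)$ satisfy
\[
f(W_t)\le e^{-\lambda^2t/25}\qquad\text{and}\qquad\|\nabla f(W_t)\|_F^2\le2f(W_t)/\eta .
\]
\end{lemma}

The gradient vanishes at $W=0$, so PGD begins with a perturbation, and this supplies $W_0$.

\begin{theorem}[Two-layer net]\label{thm:two}
Let $\epsilon,\delta\in(0,1)$, and put
\[
\lambda=\frac{\delta^2\sigma^2}{8nk^4m},\qquad T=\Big\lceil\frac{50}{\lambda^2}\log\frac{10}{\lambda\epsilon}\Big\rceil .
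\]
Run PGD from $W=0$ with $\eta=\lambda/50$, $\rad=1$, $\tth=T$, $\fth=\epsilon/2$ and any $\gth\ge\epsilon\sqrt\lambda$. With probability at least $1-\delta$, it returns by time $2T+1$ a point $W^*$ with $f(W^*)\le\epsilon$.
\end{theorem}

\paragraph{Rescaling}
The substitution $(z_j,W)\mapsto(z_j/B,BW)$ preserves the loss. So if we only know that $\|z_j\|\le B$, the theorem holds with $\sigma/B^2$ in place of $\sigma$, once $\eta$, $\rad$ and $\gth$ are multiplied by $B^{-2}$, $B^{-1}$ and $B$ respectively.

\section{Training the Three-Layer Net on Larger Data Sets}\label{sec:three}

It remains to show that the first layer produces a well-conditioned matrix $Z$. The proofs are in Appendix~\ref{app:three}. Our tool is that a form with one large coefficient is rarely small at a Gaussian point.

\begin{lemma}[Small values]\label{lem:small}
For each $q\ge1$ there is $c_q>0$ with the following property. If $P$ is a form of degree $q$ in any number of variables, and $X$ is Gaussian with any mean and with covariance $\succeq vI$, then for all $\theta>0$,
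\[
\Pr\big[\,|P(X)|<c_q(\theta\sqrt v)^q\|P\|_\infty\big]\le\theta .
\]
\end{lemma}

We will apply \eqref{eq:loo} to $Z$, using strictly upper triangular $k\times k$ matrices $A$ as test vectors. Each such matrix defines a form of degree $2p$,
\[
P_A(x)=\langle A,z(x)^{\otimes2}\rangle=\sum_{a<b}A_{ab}(r_a^Tx)^p(r_b^Tx)^p .
\]
Lemma~\ref{lem:small}, applied to the weights, shows that the terms of this sum cannot nearly cancel.

\begin{lemma}[No cancellation]\label{lem:products}
Suppose $kD_p\le D_{2p}$, and let $\theta>0$. With probability at least $1-k^2\theta$ over $R$, every strictly upper triangular $A$ satisfies $\|P_A\|_\infty\ge c_{2p}(\theta/d)^{2p}\|A\|_\infty$.
\end{lemma}

Now we specify the data. Let $x_1,\dots,x_n\in\R^d$ be arbitrary with $\|x_j\|\le1$, and let $0<v\le1$. The network receives independent inputs $\bar x_j\sim\cN(x_j,vI)$, so that $z_j=z(\bar x_j)$. (A larger variance reduces to $v=1$ by rescaling.) Lemma~\ref{lem:small}, applied to these inputs, gives the bound we need.

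\begin{lemma}[Conditioning]\label{lem:cond}
Let $k=2\lceil\sqrt n\rceil$, suppose $kD_p\le D_{2p}$, and let $\delta\in(0,1)$. There are numbers $B,\sigma>0$, depending only on $n,d,p,v,\delta$, such that $\sigma/B^2\ge\Omega_p(1)(v\delta/n)^{O(p)}$ and, with probability at least $1-\delta$,
\[
\max_j\|z_j\|\le B\qquad\text{and}\qquad\sigma_n(Z)\ge\sigma .
\]
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Let the hidden layers have widths $k=2\lceil\sqrt n\rceil$ and $2k+2$, and suppose $kD_p\le D_{2p}$. Let the inputs be smoothed as above, let $|y_j|\le1$, and let $\epsilon,\delta\in(0,1)$. There are PGD parameters, depending only on $n,d,p,v,\epsilon,\delta$, such that with probability at least $1-\delta$, PGD started at $W=0$ returns $W^*$ with $f(W^*)\le\epsilon$ within
\[
O_p(1)\cdot\Big(\frac n{v\delta}\Big)^{O(p)}\log\frac2\epsilon
\]
iterations.
\end{theorem}

The bound in Theorem 5 of \citet{gwz} is $O_p(1)(n/v)^{O(p)}\epsilon^{-5/2}\log^4(n/\epsilon)$. It suppresses a polynomial dependence on $1/\delta$, which enters through their Lemma 4. Their condition on the dimension, stated in their Lemma 13, is the more restrictive $\binom{2p}pkD_p\le D_{2p}$. Some condition is necessary, because forms of degree $2p$ cannot fit more than $D_{2p}$ arbitrary labels. Since $D_{2p}/D_p\ge(d/2p)^p$ and $k\le4\sqrt n$, ours holds whenever $16n\le(d/2p)^{2p}$. In particular it holds for $n\le d^p$ once $d\ge64p^2$.

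The same tools handle unperturbed inputs, for which \citet{gwz} use a separate covering argument.

\begin{theorem}[Unperturbed inputs]\label{thm:det}
Suppose $\|x_j\|\le1$, $|y_j|\le1$ and $\sigma_n([x_1^{\otimes2p},\dots,x_n^{\otimes2p}])\ge\sigma>0$. Let the widths be $k=D_p$ and $2k+2$. Then the conclusion of Theorem~\ref{thm:main} holds for the inputs $x_j$, with parameters depending on $\sigma$ in place of $v$, and with $O_p(1)(nk/\delta)^{O(p)}\sigma^{-4}\log\frac2{\sigma\epsilon}$ iterations.
\end{theorem}

This recovers their Theorem 6 whenever the width $k$ is at most polynomial in $n$.

\section{Conclusion}

The memorization theorem of \citet{gwz} rests on two elementary facts: gradient descent almost conserves $U^TV$, and a polynomial in one variable is small only near its roots. We have not tried to optimize the exponents. The conservation law depends on the trained layer being quadratic, and it would be interesting to find a substitute for other activations.

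\appendix

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
We may assume $s=s(W)>0$. Then $V$ and $U^TV$ both have rank $k$, so they have the same row space. Given $u\in\R^k$, write $u=Vw$ with $w$ in this row space. Then $\|U^Tu\|=\|U^TVw\|\ge s\|w\|$ and $\|u\|^2=\langle V^Tu,w\rangle\le\|V^Tu\|\,\|w\|$. Hence
\[
\|U^Tu\|^2+\|V^Tu\|^2\ge2\|U^Tu\|\,\|V^Tu\|\ge2s\|u\|^2 .
\]
Summing over the columns $u$ of the symmetric matrix $M$ gives $\|\nabla f\|_F^2\ge2s\|M\|_F^2$. Finally, with $e=(e_1,\dots,e_n)$, we have $\|M\|_F^2=\|Ze\|^2/n^2\ge\sigma^2\|e\|^2/n^2=4\sigma^2f/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Along any line of unit speed we have $|e_j|\le\|W\|_F^2+1$, $|e_j'|\le2\|W\|_F$ and $|e_j''|\le2$. Therefore
\begin{equation}\label{eq:second}
f''=\frac1{2n}\sum_j\big((e_j')^2+e_je_j''\big)\le3\|W\|_F^2+1 .
\end{equation}
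Write $f_t=f(W_t)$ and $G_t=\|\nabla f(W_t)\|_F$. The assumptions give $f_0\le1$, $\sigma\le1$ and $\lambda\le s_0\le1$. We prove by induction that
\begin{equation}\label{eq:inv}
f_t\le1,\qquad s(W_t)\ge s_0-\eta(1-f_t),\qquad\|W_t\|_F\le1+\frac{2(1-\sqrt{f_t})}{\sqrt\lambda} .
\end{equation}
This holds for $t=0$. Assume it for $t$. Then $s(W_t)\ge s_0/2$, so $G_t^2\ge4\lambda f_t$ by Lemma~\ref{lem:pl}. Also $\|W_t\|_F\le3/\sqrt\lambda$ and $\|M\|\le\frac1n\sum_j|e_j|\le2\sqrt{f_t}\le2$, so the step has length at most $2\eta\|W_t\|_F\le1/\sqrt\lambda$. It therefore stays in the ball of radius $4/\sqrt\lambda$, where \eqref{eq:second} gives $f''\le49/\lambda<1/\eta$. By Taylor's theorem,
\begin{equation}\label{eq:descent}
f_t-f_{t+1}\ge\tfrac12\eta G_t^2\ge2\eta\lambda f_t .
\end{equation}
In particular $f_{t+1}\le1$. By \eqref{eq:drift} and \eqref{eq:descent}, the step lowers $s$ by at most $\eta(f_t-f_{t+1})$, which gives the second part of \eqref{eq:inv} for $t+1$. For the third part, note that
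\[
\eta G_t\sqrt{\lambda f_t}\le\tfrac12\eta G_t^2\le f_t-f_{t+1}\le2\sqrt{f_t}\,\big(\sqrt{f_t}-\sqrt{f_{t+1}}\big).
\]
So the step length $\eta G_t$ is at most $2(\sqrt{f_t}-\sqrt{f_{t+1}})/\sqrt\lambda$. (If $f_t=0$, the step is zero.) This completes the induction. Both conclusions now follow from \eqref{eq:descent}, since $2\eta\lambda=\lambda^2/25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{The first perturbation.} Since $\nabla f(0)=0$, at time $0$ the algorithm moves to a uniform point $W_0=[U_0,V_0]$ of the unit ball in dimension $N=2km$. One coordinate of this point has density at most
\[
\frac{\Gamma(N/2+1)}{\sqrt\pi\,\Gamma((N+1)/2)}\le\sqrt{\frac{N+1}{2\pi}}\le\frac{\sqrt N}2,
\]
by log-convexity of $\Gamma$. For each row $u$ of $U_0$ or $V_0$, choose a unit vector $c\in\R^m$ orthogonal to the other $k-1$ rows of the same block. Given all other entries of $W_0$, the law of $u$ is rotation invariant. So $\langle c,u\rangle$ has the law of one coordinate of $W_0$, and $\Pr[|\langle c,u\rangle|<\tau]\le\tau\sqrt N$. Take $\tau=\delta/(2k\sqrt N)$. By a union bound over the $2k$ rows and \eqref{eq:loo}, with probability at least $1-\delta$,
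\[
s(W_0)\ge\sigma_k(U_0)\,\sigma_k(V_0)\ge\frac{\tau^2}k=\frac{\delta^2}{8k^4m} .
\]
Then Lemma~\ref{lem:gd} applies with the stated value of $\lambda$.

\emph{Termination.} There is no further perturbation before time $T+1$. By Lemma~\ref{lem:gd}, the points $W_T$ and $W_{T+1}$ have loss at most $(\lambda\epsilon/10)^2<\epsilon/2$ and gradient norm at most $\epsilon\sqrt\lambda$. If the algorithm returns at time $T$, its output satisfies $f(\tilde W)<f(W_T)+\epsilon/2<\epsilon$. Otherwise it saves $\tilde W=W_{T+1}$ at time $T+1$. As $f(\tilde W)-\fth<0\le f$, it returns this point at time $2T+1$.
\end{proof}

\section{Proofs for Section~\ref{sec:three}}\label{app:three}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Assume $P\ne0$. By conditioning on an independent Gaussian summand, we may also assume that the covariance equals $vI$. A monomial with the largest coefficient involves at most $q$ variables. All norms on the forms of degree $q$ in these variables are equivalent. So some unit vector $u$ supported on them has $|P(u)|\ge c_q'\|P\|_\infty$, where $c_q'>0$ depends only on $q$.

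Write $X=Y+tu$ with $Y\perp u$. Then $t$ is Gaussian with variance $v$ and is independent of $Y$. For fixed $Y$, factor over the complex numbers:
\[
P(Y+tu)=P(u)\prod_{i=1}^q(t-\zeta_i).
\]
The density of $t$ is less than $1/(2\sqrt v)$, so each event $|t-\zeta_i|<\theta\sqrt v/q$ has probability at most $\theta/q$. The lemma follows with $c_q=c_q'/q^q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:products}]
Fix $a<b$ and condition on the rows $r_l$ with $l\ne a,b$. The forms $\sum_{l\ne a,b}(r_l^Tx)^ph_l(x)$, with each $h_l$ a form of degree $p$, make up a subspace of dimension at most $(k-2)D_p<D_{2p}$. Choose a nonzero linear functional $L$ on the forms of degree $2p$ that vanishes on this subspace. Scale it so that its largest absolute value on a monomial is $1$.

Every pair $a'<b'$ other than $(a,b)$ contains an index outside $\{a,b\}$. So $L$ kills all but one term of $P_A$, and $L(P_A)=A_{ab}H(r_a,r_b)$ for every $A$, where
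\[
H(r,r')=L\big((r^Tx)^p(r'^Tx)^p\big)=\sum_{|\alpha|=|\beta|=p}\binom p\alpha\binom p\beta L(x^{\alpha+\beta})\,r^\alpha r'^\beta .
\]
This is a form of degree $2p$ in $(r,r')$. Every monomial of degree $2p$ in $x$ can be written as $x^{\alpha+\beta}$, so $\|H\|_\infty\ge1$. By Lemma~\ref{lem:small}, $|H(r_a,r_b)|\ge c_{2p}\theta^{2p}$ except with probability $\theta$. In that case, for all $A$ at once,
\[
c_{2p}\theta^{2p}|A_{ab}|\le|L(P_A)|\le d^{2p}\|P_A\|_\infty .
\]
Now take a union bound over the pairs $a<b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Put $\theta=\delta/(2k^2)$. We claim that for a suitable $\tau=\Omega_p(1)(\theta^7vd)^p/k$, the following holds with probability at least $1-k^2\theta$ over $R$. For every $j$ and every strictly upper triangular $A$ with $\|A\|_F=1$,
\begin{equation}\label{eq:claim}
\Pr_{\bar x_j}\big[\,|P_A(\bar x_j)|<\tau\big]\le\theta .
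\end{equation}
Note that $\|A\|_\infty\ge1/k$. Lemmas~\ref{lem:products} and~\ref{lem:small} give \eqref{eq:claim} with threshold $c_{2p}^2(\theta^4v/d^2)^p/k$, and this proves the claim if $d\le8/\theta$.

The case $d>8/\theta$ is treated separately only to keep $d$ out of the running time. We have $\E\|RR^T/d-I\|_F^2=k(k+1)/d$. By Markov's inequality, $RR^T\succeq(d/2)I$ except with probability $4k(k+1)/d\le k^2\theta$. For such $R$, the Gaussian vector $\xi=R\bar x_j$ has covariance $\succeq(vd/2)I$. Lemma~\ref{lem:small}, applied to the form $\sum_{a<b}A_{ab}\xi_a^p\xi_b^p$, gives \eqref{eq:claim} with threshold $c_{2p}(\theta^2vd/2)^p/k$. This proves the claim.

Fix $R$ as in the claim. For each $j$, condition on the inputs $\bar x_i$ with $i\ne j$. Since $\binom k2\ge n$, there is a strictly upper triangular $A$ with $\|A\|_F=1$ that is orthogonal to all $z_i^{\otimes2}$ with $i\ne j$. By \eqref{eq:claim}, $|\langle A,z_j^{\otimes2}\rangle|\ge\tau$ except with probability $\theta$. So \eqref{eq:loo} gives $\sigma_n(Z)\ge\sigma:=\tau/\sqrt n$, except with probability $n\theta$.

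Finally, $\E\|R\bar x_j\|^2=k(\|x_j\|^2+vd)\le2kd$. By Markov's inequality, except with probability $n\theta$, all $j$ satisfy
\[
\|z_j\|^2\le\|R\bar x_j\|^{2p}\le B^2:=(2kd/\theta)^p .
\]
The total probability of failure is at most $(k^2+2n)\theta\le\delta$. The ratio $\sigma/B^2=\Omega_p(1)(\theta^8v/k)^p/(k\sqrt n)$ has the required size, because $k\le4\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cond}, and then the rescaled Theorem~\ref{thm:two} with $m=k+1$, each with failure probability $\delta/2$. Here $1/\lambda\le O_p(1)(n/(v\delta))^{O(p)}$, so $2T+1$ obeys the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Let $S$ be the space of symmetric tensors of order $p$ on $\R^d$, which has dimension $k$. Let $Q$ be the matrix with rows $r_a^{\otimes p}$. For each $a$, choose a unit tensor $C\in S$ orthogonal to the other rows. The $k$ coefficients of the form $\langle C,x^{\otimes p}\rangle$ are the entries of $C$ times their multiplicities. Their squares thus sum to at least $1$, and one of them has absolute value at least $k^{-1/2}$. By Lemma~\ref{lem:small} with $\theta=\delta/(4k)$ and \eqref{eq:loo}, we get $\sigma_k(Q)\ge\mu:=c_p\theta^p/k$ except with probability $\delta/4$.

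In that case $Q\otimes Q$ has row space $S\otimes S$, and its nonzero singular values are at least $\mu^2$. Since $z_j^{\otimes2}=(Q\otimes Q)x_j^{\otimes2p}$ and $x_j^{\otimes2p}\in S\otimes S$, we obtain $\sigma_n(Z)\ge\mu^2\sigma$. By Markov's inequality and $d\le k$, we also have $\max_j\|z_j\|^2\le\|R\|_F^{2p}\le(4k^2/\delta)^p$ except with probability $\delta/4$. Now apply the rescaled Theorem~\ref{thm:two} with failure probability $\delta/2$.
\end{proof}

\section{Parameters of Perturbed Gradient Descent}

\citet{jin17} and \citet{gwz} compute the five parameters of PGD from tuning inputs $\ell,c,\varepsilon,\rho$. We check that our run can be specified in this way too. Their formulas are
\[
\eta=\frac c\ell,\qquad\gth=\frac{\sqrt c\,\varepsilon}{\chi^2},\qquad\rad=\frac{\gth}\ell,\qquad\tth=\frac{\chi\ell}{c^2\sqrt{\rho\varepsilon}},\qquad\fth=\frac c{\chi^3}\sqrt{\frac{\varepsilon^3}\rho},
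\]
where the logarithmic factor $\chi\ge12$ is continuous and nonincreasing in $\varepsilon$ and does not depend on $\rho$. Choosing $\ell,c,\varepsilon,\rho$ in this order produces any prescribed positive values of $\eta,\gth,\rad,\tth$. The remaining parameter is then $\fth=\tth\eta^2\gth^3/\rad$, and this relation is invariant under our rescaling. In Theorem~\ref{thm:two} it holds for $\gth^3=\epsilon/(2\eta^2T)$. That choice is allowed, because $\eta^2T\le\frac1{25}\log\frac{10}{\lambda\epsilon}\le\frac1{2\lambda\epsilon}$ gives $\gth^3\ge\lambda\epsilon^2\ge(\epsilon\sqrt\lambda)^3$.

\end{document}
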